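\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{On OR Many-Access Channels with Arbitrary User Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic codes for the noiseless OR channel that must be reliable for every set of at most $N_a=\Theta(N^\beta)$ active users out of $N$, where $0<\beta<1$. The only randomness lies in the messages, which are independent and uniform over $M=\Theta(N^\gamma)$ values. For lengths $L=N^{\lambda+o(1)}$ with $\beta<\lambda<\min\{1,2\beta-\gamma\}$, the minimum error probability over all codes is shown to be asymptotic to $\kappa N_a^2\ln(N/N_a)/(LM^2\ln^2(L/N_a))$, with $\kappa\approx6.177$, whenever this quantity tends to zero. Bloom filter inputs attain it. We also find a threshold at $M=\sqrt{N_a}$. For $\gamma\ge\beta/2$, the length needed for vanishing error is asymptotic to $\max\{1-\beta+\gamma,\beta/\ln2\}N_a\log_2N$. For $\gamma<\beta/2$, it is $N^{\min\{1,2\beta-2\gamma\}+o(1)}$.
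\end{abstract}

\section{Introduction}

Many-access theory asks how long the signals must be when a growing number of users, out of a far larger population, transmit without coordination. Chen, Chen and Guo \cite{ccg} answered this for the Gaussian channel. Zhang and Huang \cite{zh} treated the OR channel, and showed that Bloom filter inputs serve about $N_a$ active users out of $N$ with length $\Theta(N_a\log N)$. Both works let users become active independently at random. Yet a designer has little control over activity: a single alarm may wake a whole group of devices. It is therefore natural to require reliability for every active set, and to average only over the messages.

On the OR channel this requirement can be expensive. Without messages it leads to superimposed codes \cite{ks}, whose length is at least $\min\{N,N_a^2\}$ up to logarithmic factors \cite{dr}. For a random active set the length is of order $N_a\log N$, and the sharp constant is known \cite{cghl}. The difference between the two formulations is pointed out in \cite{zh}.

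We show that independent uniform messages bridge this gap, and we determine how. When $N_a$ and the number $M$ of messages per user grow as powers of $N$, the quadratic term $N_a^2$ is divided by $M^2$. Thus $\frac12\log_2N_a$ bits of payload remove it, and from there on arbitrary activity costs no more than random activity, to first order. Our main result is finer. Over a polynomial range of lengths below both $N$ and $N_a^2/M$, and provided that it vanishes, we find the minimum error probability within a factor $1+o(1)$. The converse holds for all codes and all decoders, and Bloom filters meet it. We also find that separate activity recognition, and decoding each codeword on its own, can each lose a polynomial factor. In \cite{zh} they lose at most a constant factor.

Sections \ref{sec:model} and \ref{sec:bloom} collect preliminaries on general codes and on Bloom filters. Section \ref{sec:error} determines the error probability, and Section \ref{sec:cost} the message transmission cost.

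\section{Preliminary of Arbitrary Activity}
\label{sec:model}

Write $k=N_a$. Throughout, $k=\Theta(N^\beta)$ and $M=\Theta(N^\gamma)$, with $0<\beta<1$ and $\gamma\ge0$ fixed. A code of length $L$ assigns to each user $j\in[N]$ and message $m\in[M]$ a codeword $x_{j,m}\subseteq[L]$, the set of its ``1'' positions. The $n=NM$ codewords are told apart by their labels $(j,m)$. The users in an active set $S$ choose independent uniform messages. The receiver sees the union of the sent codewords. It does not know $S$, and must output $S$ and the messages.

\begin{defn}
The error probability $P_e$ of a code and decoder is the maximum, over all $S$ with $|S|\le k$, of the probability of a wrong output. Its minimum over all codes of length $L$ and all decoders is $P_e^*(L)$.
\end{defn}

We use the notation
\begin{equation}
\rho=\ln N,\quad \sigma=(\ln\rho)^2,\quad b=2\rho,\quad \phi(u)=u\ln u-u+1,\quad \kappa=\min_{u>1}\frac{u^2}{\phi(u)}.
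\end{equation}
The minimum is attained at the root $u_*\approx4.922$ of $u\ln u=2(u-1)$, and $\kappa\approx6.177$. Constants in $O(\delta)$ are absolute. Other implied constants may depend on fixed parameters, but never on the code.

Let $q_j(\ell)$ be the fraction of the codewords of user $j$ that contain position $\ell$. The \emph{load} of $\ell$ under $S$ is $\Lambda_S(\ell)=\sum_{j\in S}q_j(\ell)$. The position is received as ``0'' with probability $\prod_{j\in S}(1-q_j(\ell))\le e^{-\Lambda_S(\ell)}$. We say that $S$ \emph{saturates} $\ell$ if $\Lambda_S(\ell)\ge b$. A nonzero $q_j(\ell)$ is at least $1/M$. So a position saturated by $[N]$ is saturated by some set of at most $\lceil bM\rceil$ users. Activating such a set is called \emph{repairing} the position.

\begin{lem}
\label{lem:jam}
({\bf Jamming property}) Let $|S|\le k$. Suppose that $tM$ distinct codewords $x$ of users in $S$ each satisfy $\sum_{\ell\in x}e^{-\Lambda_S(\ell)}\le\xi$. Then every decoder has
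\begin{equation}
P_e\ge\frac{1-e^{-t}-e\xi t}{1+t}.
\end{equation}
\end{lem}
{\it Proof:} At least one of these codewords is sent with probability at least $1-e^{-t}$. Let $x$ be one of them, owned by user $i$. The users in $S\setminus\{i\}$ cover $x$ with probability at least $1-e\xi$, and then sending $x$ leaves their output unchanged. On their output, the decoder declares $i$ active with probability at most $P_e$. So $x$ is sent and decoding is correct with probability at most $(P_e+e\xi)/M$. Hence $P_e\ge1-e^{-t}-t(P_e+e\xi)$. $\Box$

Put $p_0=\sigma^2\rho/k$ and $w=\sigma Lp_0$. A position is \emph{dense} if $\Lambda_{[N]}(\ell)>Np_0$. A codeword is \emph{regular} if $[N]$ saturates all its positions and at most $w$ of them are not dense.

\begin{lem}
\label{lem:trim}
({\bf Trimming property}) In any code with $L\le N/\rho^2$, some $o(k)$ users saturate all dense positions, and the fraction of irregular codewords is $O(1/\sigma)$.
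\end{lem}
{\it Proof:} Select each user independently with probability $k/(\sigma N)$. A dense position gets mean load at least $\sigma\rho$. By the Chernoff bound it is saturated except with probability $e^{-\sigma\rho/8}=o(1/L)$. This gives the first claim. The fraction of codewords containing a position not saturated by $[N]$ is at most $Lb/N\le2/\rho$. An average codeword has at most $Lp_0$ positions that are not dense, so Markov's inequality gives the second claim. $\Box$

\section{Preliminary of Bloom Filter Codes}
\label{sec:bloom}

Following \cite{zh}, let the $n$ codewords be independent Bloom filters \cite{bloom}. Each consists of the positions hit by $K$ independent uniform hashes. The code is drawn once and then fixed, so we need properties that hold for all active sets at once. We write ``whp'' for ``with probability $1-o(1)$ over the code''.

\begin{lem}
\label{lem:exp}
({\bf Expansion property}) Let $K=\Omega(\rho)$. For every $\delta>0$ there is $\eta>0$ such that, whp, any $h\le\eta L/K$ codewords together occupy at least $(1-\delta)hK$ positions.
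\end{lem}
{\it Proof:} Reveal the $hK$ hashes one by one. Each repeats an earlier position with conditional probability at most $\eta$. So the failure probability is at most $\sum_{h\ge1}(n2^K\eta^{\delta K})^h$, which vanishes for small $\eta$. $\Box$

\begin{lem}
\label{lem:load}
({\bf Load property}) Fix $u>1$ and $\delta>0$, and let $h$ satisfy
\begin{equation}
\phi(u)\,hkMK^2/L\ge(1+\delta)k\ln(N/k)+h\ln n.
\end{equation}
Then whp, for every $S$ with $|S|\le k$ and every union $D$ of $h$ codewords,
\begin{equation}
\sum_{\ell\in D}\Lambda_S(\ell)\le hK\left(\frac{ukK}{L}+\frac1M\right).
\end{equation}
\end{lem}
{\it Proof:} The $h$ codewords themselves contribute at most $hK/M$. Given them, the number of hashes that the other codewords of $S$ put in $D$ is binomial with mean at most $\mu=hkMK^2/L$. It exceeds $u\mu$ with probability at most $e^{-\phi(u)\mu}$. Take a union bound over at most $(eN/k)^kn^h$ choices. $\Box$

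Two known correlation inequalities will also be used.
\begin{itemize}
\item (Finner \cite{finner}.) Let events $E_\ell$ be determined by independent variables, each of which affects at most $r\ge1$ of the events. Then $\Pr[\bigcap_\ell E_\ell]\le\prod_\ell\Pr[E_\ell]^{1/r}$.
\item (Negative association \cite{na}.) Let balls be thrown independently, each into at most one bin. Then the probability that given bins are all occupied is at most the product of their occupancy probabilities.
\end{itemize}

\section{The Minimum Error Probability}
\label{sec:error}

\begin{prop}
\label{prop:error}
Let $L=N^{\lambda+o(1)}$ with $\beta<\lambda<\min\{1,2\beta-\gamma\}$, and suppose that
\begin{equation}
\varepsilon_L=\kappa\,\frac{k^2\ln(N/k)}{L\,M^2\ln^2(L/k)}
\end{equation}
tends to zero. Then $P_e^*(L)=(1+o(1))\varepsilon_L$. This is attained by Bloom filter inputs with a decoder that runs in time polynomial in $N$.
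\end{prop}

Such lengths exist exactly when $\max\{0,\beta-1/2\}<\gamma<\beta$.

{\it Proof:} Put $a=\ln(L/k)=\Theta(\rho)$ and $T^*=M\varepsilon_L$. The hypotheses give $T^*=N^{\Omega(1)}$ and $T^*=o(M)$. Fix a small $\delta>0$.

For achievability, take
\begin{equation}
K=\left\lfloor\frac{(1-4\delta)aL}{u_*k}\right\rfloor,\qquad
h=\left\lceil\frac{(1+2\delta)L\ln(N/k)}{\phi(u_*)MK^2}\right\rceil=(1+O(\delta))T^*.
\end{equation}
Since $h\ln n=o(k)$, Lemma \ref{lem:load} applies with $u=u_*$. Since $hK/L\to0$, Lemma \ref{lem:exp} applies to any $2h$ or fewer codewords. Moreover $MK^2/L=O(\rho/h)=N^{-\Omega(1)}$. So whp, for every codeword $x$ and user $j$, the codewords of $j$ other than $x$ put at most $\rho$ hashes in $x$. In particular $q_j(\ell)\le(\rho+1)/M=o(1)$. Fix a code with these properties, and any $S$ with $|S|\le k$.

Call a position \emph{light} if its load is at most $(1-\delta)a$. Call a codeword \emph{exposed} if it has fewer than $\delta K$ light positions. There are fewer than $h$ exposed codewords. Otherwise, by Lemma \ref{lem:exp}, the union of $h$ of them would have at least $(1-2\delta)hK$ positions that are not light. Its load would exceed $(1-3\delta)hKa$, against Lemma \ref{lem:load}.

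Let $D$ be the union of the exposed codewords. Call any other codeword \emph{shadowed} if it has at least $\delta K/2$ positions in $D$. There are at most $\delta h$ shadowed codewords. Otherwise $\lceil\delta h\rceil$ of them, together with the exposed ones, would violate Lemma \ref{lem:exp} with parameter $\delta^2/5$.

For each unexposed $x$, choose a set $\Gamma_x\subseteq x$ of at least $\delta K/2$ light positions, disjoint from $D$ unless $x$ is shadowed. For $\ell\in\Gamma_x$, let $E_\ell$ be the event that a sent codeword other than $x$ contains $\ell$. Then $\Pr[E_\ell]\le1-e^{-(1-\delta/2)a}$, and the message of each user affects at most $\rho$ of these events. As $K\ge e^a$, Finner's inequality gives
\begin{equation}
\Pr\Big[\bigcap_{\ell\in\Gamma_x}E_\ell\Big]\le\exp\left(-\frac{\delta e^{\delta a/2}}{2\rho}\right)=N^{-\omega(1)}.
\end{equation}
So, except with probability $N^{-\omega(1)}$, every $\Gamma_x$ has a position that lies in no sent codeword other than $x$.

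We use the definite defectives decoder of \cite{abj}. It lists the codewords contained in the received array, and outputs those having a position that lies in no other listed codeword. It never outputs an unsent codeword. On the event above, every listed codeword is sent or exposed, so every sent codeword that is neither exposed nor shadowed is output. Each codeword is sent with probability at most $1/M$. Hence
\begin{equation}
P_e\le(1+\delta)h/M+N^{-\omega(1)}=(1+O(\delta))\varepsilon_L.
\end{equation}

The converse rests on the following lemma.

\begin{lem}
\label{lem:attack}
Assume the hypotheses of Prop. \ref{prop:error}, fix $0<\delta<1/10$, and let $N$ be large. Every code of length $L$ has a set $S$ with $|S|\le k$, and at least $(1-O(\delta))T^*$ distinct codewords $x$ of users in $S$, for which $\sum_{\ell\in x}e^{-\Lambda_S(\ell)}=o(1)$ uniformly.
\end{lem}

Apply Lemma \ref{lem:jam} with $t=(1-O(\delta))\varepsilon_L\to0$ and $\xi=o(1)$. It gives $P_e\ge(1-o(1))t$. Letting $\delta\to0$ proves Prop. \ref{prop:error}. $\Box$

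\medskip
The idea behind Lemma \ref{lem:attack} is to draw target codewords at random, and to activate a user with a probability that is multiplied by a factor for each target it meets. The product can be allowed to reach nearly $N/k$, which accounts for $\ln(N/k)$ and $\kappa$. The difficulty is that, in a structured code, the favored users might all meet the targets in the same few positions. Most of the proof serves to exclude this.

\noindent{\it Proof of Lemma \ref{lem:attack}:} Put
\begin{equation}
p=\frac{(1+5\delta)a}{k},\qquad T=\frac{(1-2\delta)\kappa\ln(N/k)}{MLp^2}=(1-O(\delta))T^*.
\end{equation}
We will repeatedly use
\begin{equation}
\label{eq:scale}
TML\rho=\Theta(k^2),\qquad w=\sigma^3\rho L/k.
\end{equation}
Call a position \emph{heavy} if its load is at least $(1+\delta)a$. Saturated positions are heavy. If a regular codeword has its dense positions saturated and its other positions heavy, then its sum in the lemma is at most $Le^{-b}+we^{-(1+\delta)a}=o(1)$. By (\ref{eq:scale}), repairing $o(TL/k)$ positions takes $o(k)$ users. So we can afford to miss $o(L/k)$ positions per target.

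\smallskip
{\it Step 1: Splitting the codewords.} Delete the dense positions from the regular codewords, and replace the irregular codewords by the empty set. Let $r_j(\ell)\le q_j(\ell)$ be the resulting frequencies.

For each user $i$, grow a set $H$ of users, starting from the empty set. Let $Z$ be the set of positions with $\sum_{j\in H}r_j(\ell)\ge b$. The \emph{gain} of a user $j\notin H$ is $\sum_{\ell\notin Z}r_i(\ell)r_j(\ell)$, and we repeatedly add a user of largest gain. Let $H_i(\theta)$ and $Z_i(\theta)$ be the sets at the first time that no gain exceeds $\theta$. Both grow as $\theta$ decreases. The gains of the added users sum to at most $(b+1)w$, so
\begin{equation}
\label{eq:helpers}
|H_i(\theta)|\le(b+1)w/\theta.
\end{equation}

For an integer $T_2$, put $\theta_+=\rho^2/(MT_2)$ and $\theta_-=\rho^{-3}/(MT_2)$. Split each trimmed codeword of user $i$ into three parts:
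\begin{itemize}
\item the \emph{easy} part, inside $Z_i(\theta_+)$;
\item the \emph{middle} part, inside $Z_i(\theta_-)\setminus Z_i(\theta_+)$;
\item the \emph{main} part, outside $Z_i(\theta_-)$.
\end{itemize}
There are $\Omega(\rho/\ln\rho)$ integers $T_2\in[T^{1/3},T^{2/3}]$ with disjoint intervals $[\theta_-,\theta_+]$, and hence with disjoint middle parts. Fix one for which the average middle part has size $O(w\ln\rho/\rho)$. Put $T_1=\lfloor T/T_2\rfloor$ and $\tilde w=\sigma w/\rho=\sigma^4L/k$.

Call a user \emph{good} if its middle parts have average size at most $\tilde w$, and at most a fraction $\sigma^{-1/2}$ of its codewords are irregular. By Markov's inequality, $(1-o(1))N$ users are good.

For the rest of the proof, $q_j$ and $\tilde q_j$ denote the frequency vectors of the main and middle parts of user $j$. Loads computed from them are lower bounds on the true loads. Their supports $A_j$ and $\tilde A_j$ satisfy $\mathbf 1_{A_j}\le Mq_j$ and $\mathbf 1_{\tilde A_j}\le M\tilde q_j$. With $H_i=H_i(\theta_-)$, the construction gives
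\begin{equation}
\label{eq:clean}
\sum_{j\in H_i}q_j(\ell)<b\quad(\ell\in A_i),\qquad \langle q_i,q_j\rangle\le\theta_-\quad(j\notin H_i).
\end{equation}
Consequently, for every user $i$ and every set $U$ of users,
\begin{equation}
\label{eq:overlap}
\sum_{j\in U}\langle q_i,q_j\rangle\le bw+|U|\theta_-.
\end{equation}

\smallskip
{\it Step 2: Choosing a distribution of users.} For a probability vector $v$ on the good users, let $Q_\ell=\sum_jv_jq_j(\ell)$ and $\tilde Q_\ell=\sum_jv_j\tilde q_j(\ell)$. Define the nondecreasing concave functions
\begin{equation}
\Psi(Q)=\int_0^{\min\{Q,p\}}y\,\phi(p/y)\,dy,\qquad
\tilde\Psi(Q)=\int_0^{\min\{Q,p_0\}}\ln(p_0/y)\,dy,
\end{equation}
and the potential
\begin{equation}
F(v)=\frac1{Lp^2}\sum_\ell\Psi(Q_\ell)+\frac1{\sigma\tilde w}\sum_\ell\tilde\Psi(\tilde Q_\ell).
\end{equation}
The first term is at most $1/2$. The second is $o(1)$ uniformly in $v$, because $\tilde\Psi(Q)\le2Q\ln\rho+p_0/\rho^2$ and $\sum_\ell\tilde Q_\ell\le\tilde w$.

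Fix $v$ minimizing $F(v)+\rho^{-1/2}\ln(N\|v\|_\infty)$. Comparison with the uniform vector shows that $\|v\|_\infty\le e^{\sqrt\rho}/N$. Dense positions have been deleted, so all $Q_\ell$ and $\tilde Q_\ell$ are at most $Q_{\max}=e^{\sqrt\rho}p_0$. By (\ref{eq:scale}),
\begin{equation}
\label{eq:qmax}
MwQ_{\max}=N^{o(1)}/T.
\end{equation}
From now on we consider only users with $v_j>0$, and omit from sums the terms with $Q_\ell=0$ or $\tilde Q_\ell=0$, respectively.

Let $e_j$ be the point mass at $j$. For small $t>0$, the vector $v+t(v-e_j)$ is a probability vector with largest entry at most $(1+t)\|v\|_\infty$. Minimality and concavity give
\begin{equation}
0\le\frac1{Lp^2}\sum_\ell\Psi'(Q_\ell)(Q_\ell-q_j(\ell))+\frac1{\sigma\tilde w}\sum_\ell\tilde\Psi'(\tilde Q_\ell)(\tilde Q_\ell-\tilde q_j(\ell))+\rho^{-1/2}.
\end{equation}
We have $Q\Psi'(Q)\le p^2/\kappa$ by the definition of $\kappa$, and $Q\tilde\Psi'(Q)\le\tilde\Psi(Q)$ by concavity. Hence, uniformly in $j$,
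\begin{equation}
\label{eq:kkt}
\sum_\ell\Psi'(Q_\ell)q_j(\ell)\le(1/\kappa+o(1))Lp^2.
\end{equation}

\smallskip
{\it Step 3: Drawing the targets and the active users.} Draw users $i_1,\ldots,i_{T_1}$ independently from $v$. For each $s$, draw $T_2$ codewords of $i_s$ independently and uniformly. These are the \emph{targets} of group $s$. Let $z_s$ be the union of their main parts, and $\tilde z_s$ the union of their middle parts.

Let $u_\ell$ and $\tilde u_\ell$ be the numbers $p/Q_\ell$ and $p_0/\tilde Q_\ell$, clipped to the interval $[1,\rho^2]$. Define
\begin{equation}
y_s(j)=\max_{\ell\in z_s\cap A_j}u_\ell,\qquad \tilde y_s(j)=\max_{\ell\in\tilde z_s\cap\tilde A_j}\tilde u_\ell,
\end{equation}
where an empty maximum is $1$, and where we reset $y_s(j)=1$ if $j\in H_{i_s}$. Normalize them in two different ways:
\begin{equation}
g_s(j)=\frac{y_s(j)}{\E[y_s(j)\mid i_s]},\qquad \tilde g_s(j)=\frac{\tilde y_s(j)}{\E\,\tilde y_s(j)}.
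\end{equation}
Both have mean $1$ and lie in $(0,\rho^2]$. The denominators are at most $1+\rho^2T_2M\theta_-$ and $1+\rho^2T_2MwQ_{\max}$, respectively. So both denominators are $1+o(1)$.

For any random variable $y\ge1$, we have $\E\phi(y/\E y)=(\E\phi(y)-\phi(\E y))/\E y\le\E\phi(y)$. Also $Q_\ell\phi(u_\ell)\le\Psi'(Q_\ell)$ and $\tilde Q_\ell\phi(\tilde u_\ell)\le2p_0\ln\rho$. Bounding each maximum by a sum, and using (\ref{eq:kkt}) and (\ref{eq:scale}), we get
\begin{align}
T_1\E\phi(g_s(j))&\le T\sum_{\ell\in A_j}Q_\ell\phi(u_\ell)\le(1-2\delta+o(1))\ln(N/k),\label{eq:cost1}\\
T_1\E\phi(\tilde g_s(j))&\le TM\tilde w\cdot2p_0\ln\rho=O(\sigma^7).\label{eq:cost2}
\end{align}

Put $B=(N/k)^{1-\delta}$ and $\tilde B=e^{\rho^{1/4}}$. Leaving out the first group, define
\begin{equation}
G(j)=\min\Big\{B,\prod_{s\ge2}g_s(j)\Big\},\qquad \tilde G(j)=\min\Big\{\tilde B,\prod_{s\ge2}\tilde g_s(j)\Big\}.
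\end{equation}
We claim that
\begin{equation}
\label{eq:mean}
\E G(j),\ \E\tilde G(j)\in[1-\rho^{-\omega(1)},1].
\end{equation}
Let $t=1/\sigma$, so that $(1+t)\rho^{2t}\to1$. Comparing second derivatives shows that, for $0<g\le\rho^2$,
\begin{equation}
g^{1+t}\le1+(1+t)(g-1)+t(1+t)\rho^{2t}\phi(g).
\end{equation}
Thus $\Pi=\prod_{s\ge2}g_s(j)$ satisfies $\E\Pi^{1+t}\le\exp((1+o(1))tT_1\E\phi(g_s(j)))$. By (\ref{eq:cost1}),
\begin{equation}
1-\E G(j)=\E[\Pi-G(j)]\le B^{-t}\,\E\Pi^{1+t}\le e^{-\rho^{1/4}/(2\sigma)}.
\end{equation}
The same bound for $\tilde G$ follows from (\ref{eq:cost2}). This proves (\ref{eq:mean}).

Given the targets, select each user $j$ independently with probability
\begin{equation}
\label{eq:pi}
\pi_j=kv_j\left[(1-\delta)\min\Big\{\rho^2B,\prod_{s\ge1}g_s(j)\Big\}+\frac1\sigma\min\Big\{\rho^2\tilde B,\prod_{s\ge1}\tilde g_s(j)\Big\}+\frac1\sigma\right].
\end{equation}
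This is less than $1$, since $kB\|v\|_\infty=N^{-\Omega(1)}$. The expected number of selected users is at most $(1-\delta+o(1))k$. The two minima in (\ref{eq:pi}) are at least $g_1(j)G(j)$ and $\tilde g_1(j)\tilde G(j)$, respectively.

Call a position \emph{short} if its mean load from the selected users, given the targets, is below $(1+2\delta)a$. In Steps 4 and 5 we show that the main and middle parts of a target contain $o(L/k)$ short positions in expectation. By symmetry, we consider a target of group $1$. It contains $\ell$ in its main part with probability $Q_\ell$, and in its middle part with probability $\tilde Q_\ell$. It is independent of $G$ and $\tilde G$.

Main positions with $Q_\ell<p/\rho^2$ and middle positions with $\tilde Q_\ell<p_0/\rho^2$ contribute at most $L(p+p_0)/\rho^2=o(L/k)$. We omit them below. The remaining ones satisfy $u_\ell Q_\ell\ge p$ and $\tilde u_\ell\tilde Q_\ell\ge p_0$, respectively.

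\smallskip
{\it Step 4: The main part.} Let $V_\ell=\sum_jv_jG(j)q_j(\ell)$. For $\ell\in z_1$, every $j\notin H_{i_1}$ with $q_j(\ell)>0$ has $g_1(j)\ge(1-o(1))u_\ell$. By (\ref{eq:clean}), the mean load of $\ell$ is at least
\begin{equation}
(1-\delta-o(1))\,ku_\ell\,(V_\ell-bB\|v\|_\infty).
\end{equation}
Since $(1-\delta)^2(1+5\delta)>1+2\delta$, the position is not short if $V_\ell\ge(1-\delta)Q_\ell$. We now bound the second moment of $V_\ell$.

Let $x$ be the main part of a random target, and let $R(j,j')$ be the probability that $x$ meets both $A_j$ and $A_{j'}$. For two events $E,E'$ in each of $T_2$ independent identical trials, the indicators of ``$E$ never occurs'' and ``$E'$ never occurs'' have covariance
\begin{equation}
(1-\Pr[E\cup E'])^{T_2}-\big((1-\Pr[E])(1-\Pr[E'])\big)^{T_2}\le T_2\Pr[E\cap E'].
\end{equation}
Apply this, given $i_s$, to the level sets of the maxima $y_s(j)$ and $y_s(j')$, and integrate over levels in $[1,\rho^2]^2$. If either user is in $H_{i_s}$, the covariance is zero. Averaging over $i_s$ gives $\E[g_s(j)g_s(j')]\le1+\rho^4T_2R(j,j')$, and therefore
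\begin{equation}
\label{eq:pair}
\E[G(j)G(j')]\le\min\{B,\exp(\rho^4TR(j,j'))\}.
\end{equation}

Let $U=U_j$ be the set of $j'$ with $R(j,j')>T^{-1.1}$, and let $q_U=\sum_{j'\in U}q_{j'}$. The number of $j'\in U$ for which $x$ meets $A_{j'}$ is at most $M\sum_{\ell\in x}q_U(\ell)$. As $|x|\le w$, this number has second moment at most $M^2wQ_{\max}\|q_U\|_2^2$. Also, $x$ meets $A_j$ with probability at most $MwQ_{\max}$. The Cauchy--Schwarz inequality, (\ref{eq:overlap}) and (\ref{eq:qmax}) now give
\begin{equation}
|U|^2T^{-2.2}\le\Big(\sum_{j'\in U}R(j,j')\Big)^2\le N^{o(1)}T^{-2}M|U|\,(bw+|U|\theta_-).
\end{equation}
Since $M\theta_-\le T^{-1/3}$, it follows that $|U|\le N^{o(1)}T^{0.2}Mw$, and so $|U|\theta_-\le w$. Using (\ref{eq:overlap}) again,
\begin{equation}
\label{eq:similar}
\sum_{j'\in U_j}\langle q_j,q_{j'}\rangle\le2bw.
\end{equation}

For $j'\notin U_j$, the bound (\ref{eq:pair}) is $1+\rho^{-\omega(1)}$. Together with (\ref{eq:mean}), this yields
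\begin{equation}
\E(V_\ell-Q_\ell)^2\le\rho^{-\omega(1)}Q_\ell^2+B\|v\|_\infty\sum_jv_j\sum_{j'\in U_j}q_j(\ell)q_{j'}(\ell).
\end{equation}
By Chebyshev's inequality and (\ref{eq:similar}), the expected number of short main positions is at most
\begin{equation}
\sum_{\ell:\,Q_\ell\ge p/\rho^2}\frac{\E(V_\ell-Q_\ell)^2}{\delta^2Q_\ell}\le\rho^{-\omega(1)}w+\frac{2bw\rho^2B\|v\|_\infty}{\delta^2p}=o(L/k).
\end{equation}

\smallskip
{\it Step 5: The middle part.} A position with $\tilde Q_\ell\ge p_0$ gets mean load at least $kp_0/\sigma=\sigma\rho$ from the last term of (\ref{eq:pi}), so it is not short. For the other positions we use the minimality of $v$ once more. Put
\begin{equation}
\hat G(j)=\frac{\tilde G(j)}{\E\tilde G(j)}\le2\tilde B,\qquad W=\sum_jv_j\hat G(j),\qquad v'_j=\frac{v_j\hat G(j)}W,\qquad \tilde Q'_\ell=\sum_jv'_j\tilde q_j(\ell).
\end{equation}
Then $\E W=1$ and $\E[Wv']=v$.

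The users $j$ for which $\tilde A_j$ meets a given $\tilde z_s$ have total $v$-mass at most $T_2MwQ_{\max}=N^{o(1)}/T_1$. So redrawing one group changes $W$ by at most $N^{o(1)}/T_1$. By the Efron--Stein and Chebyshev inequalities,
\begin{equation}
\label{eq:W}
\Pr[W<1/2]\le N^{o(1)}/T_1=N^{-\Omega(1)}.
\end{equation}

Minimality gives $F(v)-F(v')\le\rho^{-1/2}\ln(2\tilde B/W)$. Multiply by $W$ and take expectations. Since $\E[W\ln W]\ge0$ and $\E[W(v'-v)]=0$,
\begin{equation}
\E\Big[W\big(F(v)+\langle\nabla F(v),v'-v\rangle-F(v')\big)\Big]=O(\rho^{-1/4}).
\end{equation}
The inner bracket is a sum of gaps between concave functions and their tangents, so each term is nonnegative. If $\tilde Q_\ell<p_0$ and $\tilde Q'_\ell\le\tilde Q_\ell/2$, the gap of $\tilde\Psi$ at $\ell$ is $\tilde Q_\ell\phi(\tilde Q'_\ell/\tilde Q_\ell)\ge\phi(1/2)\tilde Q_\ell$. With (\ref{eq:W}), we conclude that
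\begin{equation}
\sum_{\ell:\,\tilde Q_\ell<p_0}\tilde Q_\ell\Pr\big[W<1/2\text{ or }\tilde Q'_\ell\le\tilde Q_\ell/2\big]=O(\sigma\tilde w\rho^{-1/4})=o(L/k).
\end{equation}
Outside this event, a middle position of the target has mean load at least
\begin{equation}
(1-o(1))(k/\sigma)\,\tilde u_\ell W\tilde Q'_\ell\ge(1-o(1))\sigma\rho/4,
\end{equation}
and is not short.

\smallskip
{\it Step 6: Assembling $S$.} By the Chernoff bound, a position that is not short becomes heavy except with probability $e^{-\Omega(a)}=N^{-\Omega(1)}$. So the main and middle parts of all targets contain, in expectation, $o(TL/k)$ positions that are not heavy. A target is irregular with probability at most $\sigma^{-1/2}$, and repeats an earlier target with probability at most $T/M=o(1)$. By Markov's inequality, with probability at least $\delta/2-o(1)$ the following all hold:
\begin{itemize}
\item at most $(1-\delta/2)k$ users are selected;
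\item only $o(TL/k)$ main and middle positions of targets are not heavy;
\item there are $(1-o(1))T$ distinct regular targets.
\end{itemize}
Fix such an outcome and repair these positions. Then add the users $i_s$, the users of Lemma \ref{lem:trim}, and the sets $H_{i_s}(\theta_+)$, which saturate the easy parts. By (\ref{eq:helpers}) and (\ref{eq:scale}), these last sets have total size $O(k\sigma^3/\rho)$. In all we have added $o(k)$ users, and every regular target now has the required property. $\Box$

\medskip
The achievability argument bounds the number of codewords that an active set can nearly cover, as is done for list-decoding superimposed codes and selectors \cite{dgv}. There the upper and lower bounds differ by a logarithmic factor. Drawing random targets and looking for many sets that overlap them unusually often is in the spirit of the lower bounds for dispersers in \cite{rt}, and Step 2 is a form of the density increment method. Our proof takes many targets from each user, so it does not apply when $M=1$.

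\section{The Message Transmission Cost}
\label{sec:cost}

We carry the cost of \cite{zh} over to arbitrary activity.

\begin{defn}
A message transmission cost $\Omega_m$ is feasible under arbitrary activity if $P_e^*(\lfloor\Omega_mk\log_2N\rfloor)\to0$.
\end{defn}

\begin{prop}
\label{prop:cost}
(1) If $\gamma<\beta/2$, then no finite cost is feasible. The infimum of the $\lambda$ with $P_e^*(\lfloor N^\lambda\rfloor)\to0$ is $\min\{1,2\beta-2\gamma\}$.\\
(2) If $\gamma\ge\beta/2$, then the infimum of the feasible costs is $\max\{1-\beta+\gamma,\ \beta/\ln2\}$. Bloom filter inputs with joint decoding achieve every larger cost.
\end{prop}
{\it Proof:} For (1), let $\lambda<\min\{1,2\beta-2\gamma\}$. By Lemma \ref{lem:trim}, some user has $(1-o(1))M$ regular codewords. All their positions can be saturated by $o(k)+Mw\lceil bM\rceil=o(k)$ users. Lemma \ref{lem:jam} gives $P_e\ge(1-e^{-1})/2-o(1)$. Since $\min\{1,2\beta-2\gamma\}>\beta$, no finite cost is feasible.

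Conversely, time-sharing has no error at length $N\lceil\log_2(M+1)\rceil$. If $2\beta-2\gamma<1$ and $\gamma>0$, apply Prop. \ref{prop:error} with $\lambda$ just above $2\beta-2\gamma$. If $\gamma=0$, use the zero-error codes of length $O(k^2\log^2N)$ from \cite{ks}.

For the converse in (2), counting outputs gives $(1-P_e)\binom NkM^k\le2^L$, so $\Omega_m\ge1-\beta+\gamma$. Next we use \cite[Theorem 1.1]{cghl}. For fixed $0<\theta<1$, it says that identifying a uniformly random set of $\lceil N_1^\theta\rceil$ items out of $N_1$, with nonvanishing probability, takes at least
\begin{equation}
(1-o(1))\max\{\theta/\ln^22,\ (1-\theta)/\ln2\}\,N_1^\theta\ln N_1
\end{equation}
non-adaptive OR tests. Fix $\theta\in(\beta,1)$ and keep $N_1=\lfloor k^{1/\theta}\rfloor$ users. By averaging, some choice of one message per user gives a test design with error probability at most $P_e$. Hence $L\ge(1-o(1))k\ln k/\ln^22$, that is, $\Omega_m\ge\beta/\ln2$.

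For achievability, let $\Omega_m$ exceed both bounds. Take $L=\lfloor\Omega_mk\log_2N\rfloor$ and $K=\lfloor(L/k)\ln2\rfloor$. The decoder outputs a smallest set of codewords whose union is the received array. Let $X$ be the set of sent codewords. An error requires a \emph{rival}, meaning a set $X'\ne X$ with $|X'|\le|X|$ and the same union. A position of a sent codeword is \emph{private} if no other sent codeword contains it. We need two facts about these codes, both for $\gamma\ge\beta/2$.

\begin{lem}
\label{lem:private}
For every $\epsilon>0$ there is $\delta>0$ such that whp the following holds for all $S$ with $|S|\le k$. With probability at least $1-\epsilon$, every sent codeword has at least $\delta K$ private positions.
\end{lem}

\begin{lem}
\label{lem:far}
For all $\epsilon,\eta>0$, whp the following holds for all $S$ with $|S|\le k$. With probability at least $1-\epsilon$, there is no rival with $|X\setminus X'|\ge\eta k$.
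\end{lem}

On the event of Lemma \ref{lem:private}, suppose that $X'$ is a rival with $d=|X\setminus X'|\ge1$. Then $X'\setminus X$ covers at least $\delta dK$ private positions of $X\setminus X'$, while the two sets together have at most $2d$ members. For small enough $\eta$ and $d<\eta k$, this contradicts Lemma \ref{lem:exp} with parameter $\delta/3$. So Lemma \ref{lem:far} gives $P_e\le2\epsilon$. As $\epsilon$ is arbitrary, Prop. \ref{prop:cost} follows. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{lem:private}:} Here $K=\Theta(\rho)$ and $K^2/L=N^{-\Omega(1)}$. By union bounds, whp any two codewords share at most $C$ positions, for a constant $C$, and all $q_j(\ell)$ are $O(1/k+\rho/M)=o(1)$.

Fix $u>1$ and a small $\delta>0$. Lemma \ref{lem:load} applies with
\begin{equation}
h=h_u=\lceil C_0k/(\phi(u)M)\rceil,
\end{equation}
where the constant $C_0$ does not depend on $u$.

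We first control double hits. Fix $S$, and condition on $h$ codewords with union $D$. For any other codeword of $S$, count its hashes in $D$ if there are at least two, and count zero otherwise. Call this count $J$, and put $\nu=hK^2/L=N^{-\Omega(1)}$. Since $\Pr[J=r]\le\nu^r/r!$ for $r\ge2$, we have $\E\,\nu^{-J/3}\le1+\nu^{4/3}$. So the counts sum to more than $C_1hM$ with probability at most
\begin{equation}
\exp(kM\nu^{4/3})\,\nu^{C_1hM/3}=e^{o(hM)}\nu^{C_1hM/3}.
\end{equation}
As $hM=\Omega(k)$, a large constant $C_1=C_1(u)$ allows a union bound over all $S$ and all sets of $h$ codewords.

Given $S$, call a codeword $x$ \emph{$u$-safe} if it has a subset $\Gamma$ such that:
\begin{itemize}
\item $|\Gamma|\ge(1-\delta)K$;
\item the total load of $\Gamma$ is at most $(1+\delta)uK\ln2$;
\item at most $C_2M$ other codewords of $S$ meet $\Gamma$ more than once, where $C_2=4C_1/\delta$.
\end{itemize}
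Take any $h$ codewords, and for each let $\Gamma$ consist of its positions that lie in none of the other $h-1$. By Lemma \ref{lem:exp} with parameter $\delta^2/8$, the first condition fails for at most a fraction $\delta/4$ of them. By Lemma \ref{lem:load}, the second fails for at most a fraction $1/(1+\delta)+o(1)$. By the bound on double hits, the third fails for at most a fraction $\delta/4$. These fractions sum to less than $1$. Hence fewer than $h_u$ codewords are not $u$-safe.

Suppose that a $u$-safe codeword $x$ is sent. At least $r$ other users send codewords meeting $\Gamma$ more than once with probability at most $C_2^r/r!$. Taking $r=\lceil\delta K/C\rceil$ shows that such codewords cover at most $\delta K$ positions of $\Gamma$, except with probability $N^{-\omega(1)}$. If $x$ then has fewer than $\delta K$ private positions, some $m=\lceil(1-3\delta)K\rceil$ positions of $\Gamma$ are covered by codewords meeting $\Gamma$ exactly once. By negative association and Jensen's inequality, this has probability at most
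\begin{equation}
\label{eq:safe}
\binom{|\Gamma|}{m}\left(1-2^{-(1+\delta+o(1))uK/m}\right)^m\le(1-2^{-u})^K\,2^{(\zeta+o(1))K},
\end{equation}
where $\zeta\to0$ as $\delta\to0$, for fixed $u$.

Since $\Omega_m\ln2>\beta$, we can choose $u_1>1$ with $k(1-2^{-u_1})^K=N^{-\Omega(1)}$. Since $k=O(M^2)$, we have $h_{u_1}=O(M)$, and we can choose $u_2$ with $h_{u_2}\le\epsilon M/2$ for large $N$. Take $\delta$ so small that (\ref{eq:safe}) is $o(1/k)$ for $u_1$ and $o(1)$ for $u_2$. Each codeword of $S$ is sent with probability $1/M$. So the total failure probability is at most
\begin{equation}
\frac1M\big(kM\cdot o(1/k)+h_{u_1}\cdot o(1)+h_{u_2}\big)\le\epsilon.\qquad\Box
\end{equation}

\noindent{\it Proof of Lemma \ref{lem:far}:} Call a rival \emph{far} if $|X\setminus X'|\ge\eta k$. Fix $S$ and a constant $r$, and let $X_1,\ldots,X_r$ be independent copies of $X$. Let $\mathcal B$ be the event that they have far rivals $X'_1,\ldots,X'_r$ such that, for every $i$,
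\begin{equation}
\label{eq:fresh}
|X_i\cap O_i|\le k/\sqrt M,\qquad\text{where } O_i=\bigcup_{s<i}(X_s\cup X'_s).
\end{equation}
Suppose that, for a given code, $X$ has a far rival with probability above $\epsilon$. Draw the $X_i$ in turn, choosing a far rival for each by a fixed rule. Given the past, $\E|X_i\cap O_i|\le2rk/M$, so (\ref{eq:fresh}) fails with probability $o(1)$. For such a code, therefore, $\Pr[\mathcal B]\ge(\epsilon/2)^r$.

Now fix the labels in $X_1,\ldots,X_r$ and let the code be random. We take a union bound over label sets $X'_i$ with $|X'_i|\le|X_i|$ and $|X_i\setminus X'_i|\ge\eta k$ that satisfy (\ref{eq:fresh}). At stage $i$, condition on the codewords in $O_i$, and call the others \emph{new}. Let $ck$, $\alpha k$ and $\alpha'k$ be the numbers of new codewords in $X_i\cap X'_i$, $X_i\setminus X'_i$ and $X'_i\setminus X_i$. Then
\begin{equation}
c+\alpha\le1,\qquad\alpha\ge\eta-o(1),\qquad\alpha'\le\min\{1,\alpha+o(1)\}.
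\end{equation}

Give each of these new codewords a Poisson number of hashes, with mean $(L/k)\ln2$. They all receive exactly $K$ hashes with probability $e^{-O(k\ln K)}$, so bounds in this model transfer to the true one at the price of a factor $2^{o(L)}$. The positions are now independent, and a new codeword misses each with probability $2^{-1/k}$.

Ignore the $o(L)$ positions covered by $X_i\cap O_i$. At a remaining position covered by $X'_i\cap O_i$, the two unions agree with probability $1-2^{-c-\alpha}\le1/2$. At any other position they agree with probability
\begin{equation}
1-2^{-c}\big(2^{-\alpha}+2^{-\alpha'}-2^{1-\alpha-\alpha'}\big)\le2^{-\alpha'}\Big(1-\frac{2^\alpha-2^{\alpha'}}2\Big).
\end{equation}
Both bounds are at most $2^{-(\alpha+\alpha')/2+o(1)}$, since $2^\alpha-2^{\alpha'}\ge(\alpha-\alpha')\ln2$ when $\alpha\ge\alpha'$. So the unions are equal with probability at most $2^{-(\alpha+\alpha')L/2+o(L)}$.

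Put $\vartheta=(1-\beta+\gamma)/\Omega_m<1$. Given the earlier sets and $\alpha'$, the number of choices of $X'_i$ is at most $2^{(2r+1)k}\binom n{\alpha'k}\le2^{\vartheta\alpha'L+o(L)}$. Thus stage $i$ contributes a factor of at most $2^{-(1-\vartheta)\eta L/3}$, and
\begin{equation}
\Pr[\mathcal B]\le2^{-r(1-\vartheta)\eta L/3}
\end{equation}
on average over the code. By Markov's inequality, the code fails for $S$ with probability at most $(2/\epsilon)^r$ times this bound. There are $2^{O(L)}$ sets $S$, so a large constant $r$ completes the proof. $\Box$

\medskip
The value in Prop. \ref{prop:cost}(2) is the group testing threshold of \cite{cghl} for $NM$ items, and treating near and far rivals separately is familiar from that setting \cite{cghl0}. The new point is that one code attains this value for all active sets, and that this is possible exactly when $\gamma\ge\beta/2$. For $k=\lceil N^\beta\rceil$, both lower bounds hold already for a uniformly random active set of size $k$. So above the threshold, arbitrary activity is free to first order. Replacing a random code by a small random choice goes back to Ahlswede \cite{ahl}. Here each user makes its own choice, and the receiver is not told.

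Finally we examine two simpler architectures considered in \cite{zh}.

\begin{prop}
\label{prop:simple}
Suppose that $P_e\to0$ under arbitrary activity.\\
(1) If the decoder outputs every codeword contained in the received array, then $L\ge N^{\min\{1,2\beta-\gamma\}-o(1)}$.\\
(2) If the active set is recognized from a first phase in which each user sends a fixed signature, then that phase has length at least $N^{\min\{1,2\beta\}-o(1)}$.
\end{prop}
{\it Proof:} For (1), let $L\le N^\lambda$ with $\lambda<\min\{1,2\beta-\gamma\}$. By Lemma \ref{lem:trim} there is a regular codeword, and $o(k)+w\lceil bM\rceil=o(k)$ users saturate all its positions. Activate these users, except for its owner. The codeword is then falsely output with probability $1-o(1)$. Statement (2) is the classical bound for superimposed codes, and is also the case $M=1$ of Prop. \ref{prop:cost}(1). $\Box$

For $\beta/2\le\gamma<\beta$, joint decoding works at length $O(k\log N)$, while both architectures need polynomially more. In particular, for all $\gamma\ge\beta/2$ it is polynomially cheaper to deliver identities together with messages than to deliver identities alone by fixed signatures.

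Lemma \ref{lem:jam} uses only errors about who is active. So Prop. \ref{prop:error} and Prop. \ref{prop:cost}(1) also hold when each user privately picks one of $M$ equiprobable signatures and only the active set is wanted. We have not determined the error probability for $\lambda\ge1$, or its exact value when it does not vanish. The decoder in Prop. \ref{prop:cost}(2) uses exhaustive search, and an efficient replacement remains to be found.

\end{document}
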